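# Pooled Orthogonal Projections for Wasserstein Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected Wasserstein distance matches two point clouds along a random direction and evaluates the matching in the original space. We ask how close to optimal the matching is when $k$ orthogonal directions are pooled and used jointly. For clouds of $M$ points, the Johnson–Lindenstrauss argument suggests an approximation ratio of $M^{2/k}$. We determine the worst-case exponent for every $k\ge2$ and every order $p>1$, and for $p=1$ when $k\ge6$. The exponent $2/k$ is correct exactly when $k/(k-1)\le p\le k$. It decreases linearly with $p$ below this range and, for $k\ge 6$, drops discontinuously to $1/k$ at $p=1$.

## 1 INTRODUCTION

Optimal transport supplies both a distance between point clouds and a matching of their points. Sliced Wasserstein distances (Rabin et al., 2011) reduce the computation to sorting, but do not directly supply a matching. The projected Wasserstein distance of Rowland et al. (2019) keeps the matching found by sorting and evaluates it on the unprojected points. The same lifting step underlies later work on sliced transport plans (Mahey et al., 2023; Liu et al., 2025; Tanguy et al., 2025).

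Rowland et al. (2019) use several directions together in two ways. They sample them orthogonally to reduce variance, and they pool them into a Johnson–Lindenstrauss sketch to estimate the cost of a matching. In both cases, each matching still comes from a single direction.

In this paper, we ask what guarantee is obtained if the pooled orthogonal sketch also *chooses* the matching. The difficulty is that the choice is adaptive. A projection to $\mathbb R^k$ can shrink some distance by a factor of about $M^{2/k}$, but typically shrinks the distances from any one given point by at most about $M^{1/k}$. The answer depends on whether the matching can seek out the rare, badly contracted pairs. Our main contributions are as follows:

- In Section 3, we define the pooled cost and give its worst-case ratio to the Wasserstein distance. For each fixed $k\ge6$, this ratio has order $M^{2/k}$ for $\mathrm W_2$ but only $M^{1/k}$ for $\mathrm W_1$.
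- In Section 4, we identify the reason for the difference. When $p=1$, an optimal matching must follow nearly straight paths, and it is unlikely that a path is both contracted and straightened by the projection.
- In Section 5, we construct point clouds in $\mathbb R^{k+1}$ attaining the bounds, and show that the exponent $1/k$ fails for $k=2$.

## 2 WASSERSTEIN AND PROJECTED WASSERSTEIN DISTANCES

We consider distributions $\eta=\frac1M\sum_{i=1}^M\delta_{x_i}$ and $\mu=\frac1M\sum_{i=1}^M\delta_{y_i}$ on $\mathbb R^d$, with $M\ge2$. Atoms may repeat, and $|\cdot|$ is the Euclidean norm.

**Definition 2.1.** For $p\ge1$ and a permutation $\sigma$ of $[M]$, let $C_p(\sigma)=\frac1M\sum_i|x_i-y_{\sigma(i)}|^p$. The Wasserstein and projected Wasserstein distances are given by
$$\mathrm W_p^p(\eta,\mu)=\min_\sigma C_p(\sigma),\qquad \mathrm{PW}_p^p(\eta,\mu)=\mathbb E\,C_p(\sigma_v),$$
where $\sigma_v$ matches the atoms in sorted order along $v\sim\mathrm{Unif}(S^{d-1})$.

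Rowland et al. (2019) show that $\mathrm{PW}_p$ is a metric dominating $\mathrm W_p$. Muzellec and Cuturi (2019) construct plans that are optimal on a given subspace of higher dimension.

For random subspaces, the standard guarantee comes from controlling all pairwise distances, at a distortion of $M^{2/k}$ up to logarithmic factors (Johnson and Lindenstrauss, 1984; Matoušek, 1990). The closest result to ours is due to Izzo et al. (2021, Theorem 4.3). They show that the lifted matching can lose an unbounded factor under Gaussian projection to $o(\log M)$ dimensions, but do not determine the order of the loss.

Niles-Weed and Shkrob (2026, Theorem 1.5) obtain a factor $M^{1/k}$ when comparing $\mathrm W_p$ with its $k$-dimensional sliced version. Their result concerns the projected cost rather than the lifted cost, and assumes that every point is transported to its nearest atom. We make no assumption on the clouds.

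## 3 THE POOLED PROJECTED COST

Let $2\le k<d$. Let $V\in\mathbb R^{k\times d}$ consist of $k$ rows of a Haar-distributed orthogonal matrix. This is the distribution $\mathrm{UnifOrt}(S^{d-1};k)$ of Rowland et al. (2019).

**Definition 3.1.** Let $\sigma_V$ minimise $\sum_i|V(x_i-y_{\sigma(i)})|^p$. The *pooled projected cost* and its *worst-case ratio* are
$$\mathrm{PW}_{p,k}^p(\eta,\mu)=\mathbb E\,C_p(\sigma_V),\qquad \Delta_{p,k}(M)=\sup_{d>k}\ \sup_{\eta\ne\mu}\frac{\mathrm{PW}_{p,k}(\eta,\mu)}{\mathrm W_p(\eta,\mu)}.$$

Taking $k=1$ and the sorted matching would recover $\mathrm{PW}_p$. Our results hold for every measurable rule for breaking ties. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k$ and $p$. All proofs are given in the Appendix.

### 3.1 Orders $p>1$

**Theorem 3.2.** *Let $k\ge2$ and $p_k=k/(k-1)$. Then*
$$\Delta_{p,k}(M)\asymp\begin{cases}M^{(1+p/p_k)/k},&1<p<p_k,\\ M^{2/k},&p_k<p\le k.\end{cases}$$
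*At $p=p_k$,*
$$M^{2/k}(\log M)^{-1/(k-1)}\lesssim\Delta_{p,k}(M)\lesssim M^{2/k}.$$
*For $p>k$, we have $\Delta_{p,k}(M)=\infty$.*

In particular, two directions give a finite guarantee for $\mathrm W_2$, and for $k\ge3$ that guarantee has exact order $M^{2/k}$.

### 3.2 The order $p=1$

As $p\downarrow1$, the exponent in Theorem 3.2 tends to $2/k-1/k^2$. The exponent at $p=1$ can be much smaller.

**Theorem 3.3.** *For every $k\ge6$,*
$$\Delta_{1,k}(M)\asymp M^{1/k}.$$
*For $2\le k\le5$, we have $M^{1/k}\lesssim\Delta_{1,k}(M)\lesssim M^{2/k-1/k^2}$.*

Some restriction on $k$ in the first statement is necessary.

**Proposition 3.4.** $\Delta_{1,2}(M)\gtrsim M^{5/8}$.

Table 1 lists some of the exponents.

| $k$ | $p=1$ | $p\downarrow1$ | $p=2$ |
|---|---|---|---|
| 2 | between $5/8$ and $3/4$ | $3/4$ | $1$ |
| 3 | between $1/3$ and $5/9$ | $5/9$ | $2/3$ |
| 6 | $1/6$ | $11/36$ | $1/3$ |
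| 10 | $1/10$ | $19/100$ | $1/5$ |

*Table 1: The exponent of $M$ in $\Delta_{p,k}(M)$.*

## 4 ANALYSIS OF POOLED COUPLINGS

### 4.1 Alternating polygons

Index the atoms so that the identity matching is optimal in $\mathbb R^d$. Put
$$w_i=y_i-x_i,\qquad W=\Big(\sum_i|w_i|^p\Big)^{1/p},\qquad G=\sqrt{d/k}\,V.$$
The *contraction* of a vector $u$ is $T(u)=|u|/|Gu|$, with $T(0)=0$. Almost surely, all differences of atoms have finite contraction.

Call the pairs $x_iy_i$ *reference edges* and the pairs $x_iy_{\sigma_V(i)}$ *induced edges*. Together they partition the $2M$ labelled atoms into closed alternating polygons, with each fixed point of $\sigma_V$ giving a polygon on two vertices. An *arc* is a run of distinct consecutive vertices of a polygon.

We charge the induced edges to the reference edges, which do not depend on $V$. The idea of using contraction at individual points, rather than over all pairs, appears in the work of Indyk and Naor (2007) and Makarychev et al. (2019). Here it controls the diameter of a polygon. The length is harder to control, because a polygon may zigzag many times between distant clusters whose projections overlap.

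### 4.2 Straightness when $p=1$

Define the *excess* of a triple by
$$\mathrm{ex}(b,q,c)=|b-q|+|q-c|-|b-c|.$$
Give each of $x_i$ and $y_i$ the *mass* $m=|Gw_i|+W/M$. Arcs of small mass have nearly straight projections.

**Lemma 4.1.** *Let $p=1$. If $b,q,c$ occur in this order on an arc, then $\mathrm{ex}(Gb,Gq,Gc)$ is at most twice the total mass strictly between $b$ and $c$. The length of the image under $G$ of a polygon is at most the polygon's mass.*

If a bent triple has a nearly straight projection, its plane contains an exceptionally contracted vector. The next lemma bounds the probability of this event. Although $n$ vectors span about $n^2$ planes, the bound is linear in $n$.

**Lemma 4.2.** *Let $\mathcal U$ be a list of $n$ nonzero vectors, let $\tau>0$, and let $0<\kappa\le1$. Let $F(\mathcal U,\tau,\kappa)$ be the event that there are $u,v\in\mathcal U$ and $\xi\in\operatorname{span}(u,v)$ with*
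$$T(u)\ge\tau,\qquad T(v)\ge\tau,\qquad T(\xi)\ge\tau/\kappa.$$
*Then $\mathbb P(F(\mathcal U,\tau,\kappa))\lesssim n\tau^{-k}\kappa^{(k-1)/2}$.*

Informally, suppose an arc has mass $\beta$ times its projected length. Charging the arc to its mass loses a factor $1/\beta$. However, Lemma 4.1 lets us take $\kappa=\sqrt\beta$, which gains a factor $\beta^{(k-1)/4}$ in probability. The gain exceeds the loss when $k\ge6$. To complete the proof, we write length as a sum of excesses over scales, a device familiar from the travelling salesman theorem of Jones (1990).

## 5 WORST-CASE CONFIGURATIONS

All our examples lie in two parallel hyperplanes of $\mathbb R^{k+1}$, at distance $R$. With constant probability, the projection is almost isometric on each hyperplane and lays one over the other. We then force many induced edges to cross between them.

For $p=1$, two grids of side $R\asymp M^{1/k}$ suffice.

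For $p>1$, we let the clouds differ in only one atom, so that matching becomes a shortest-path problem. Travel along a finely sampled wire is then almost free. Two interlaced trees of wires let the path choose among many places to cross a gap, and it chooses one where points of the other hyperplane happen to land. The cost of building these trees produces the transition at $p=p_k$.

When $p=1$, fine sampling gives no discount. A long edge can still bend slightly at little cost, and for $k=2$ this gives it enough choice to prove Proposition 3.4.

## 6 CONCLUSION

We have determined the worst-case exponent for matchings computed from $k$ pooled orthogonal directions, except when $p=1$ and $2\le k\le5$. The quadratic cost can exploit the worst contractions of a projection, whereas the linear cost cannot once $k\ge6$. The four remaining exponents and the logarithmic factor at $p=k/(k-1)$ are open. We have also not tracked the dependence of the constants on $k$, which matters when $k$ grows with $M$.

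# APPENDIX

In Sections A–C, projected lengths are measured using $G$.

## A Proofs of results in Section 4

**Lemma A.1.** *Fix a unit vector $u$. Write $Gu=r\theta$ with $|\theta|=1$, and let $\rho=|Vu|\le r$.*

*(a) For all $\varepsilon>0$, $\mathbb P(r\le\varepsilon)\lesssim\varepsilon^k$. Each positive moment of $r$ is bounded uniformly in $d$.*

*(b) There is a random linear map $G':u^\perp\to\mathbb R^k$ with*
$$Gh=(I-\rho^2\theta\theta^\top)^{1/2}G'h\qquad(h\perp u).$$
*The variables $r,\theta,G'$ are independent, $\theta$ is uniform, and $|G'h|$ satisfies the bounds in (a) for each unit $h\perp u$.*

*(c) For all $w$ and $\tau>0$, $\mathbb E\big[|Gw|^p\,\mathbf 1_{T(u)\ge\tau}\big]\lesssim|w|^p\tau^{-k}$.*

*Proof.* (a) Dasgupta and Gupta (2003, Lemma 2.2) prove that $\mathbb P(r^2\le t)\le(te^{1-t})^{k/2}$ for $0<t<1$. This gives the first claim. Since $\rho^2\sim\mathrm{Beta}(k/2,(d-k)/2)$, we have $\mathbb Er^{2j}\le\prod_{i=0}^{j-1}(1+2i/k)$.

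(b) The map $U=(I-\rho^2\theta\theta^\top)^{-1/2}V|_{u^\perp}$ has orthonormal rows. Given $Vu$, its law is invariant under orthogonal maps of $u^\perp$. It is therefore a Haar frame, independent of $Vu$. Invariance under orthogonal maps of $\mathbb R^k$ makes $\theta$ uniform and independent of $r$. Take $G'=\sqrt{d/k}\,U$ and apply (a) in dimension $d-1$. If $d-1=k$, then $|G'h|$ is constant and the bounds are immediate.

(c) Writing $w^\perp$ for the component of $w$ orthogonal to $u$, part (b) gives
$$|Gw|\le r|w|+|G'w^\perp|.\tag{1}$$
For $\tau\ge1$, use $r\le1$ on the event, together with independence. For $\tau<1$, use the moment bound. ∎

*Proof of Lemma 4.1.* Define the defect of an arc as its projected length minus the distance between its projected ends.

Suppose first that the arc begins and ends with induced edges. Replacing its induced edges by its reference edges and the edge joining its ends gives another matching. By optimality of $\sigma_V$, the defect is at most twice the projected length of the arc's reference edges. Appending a reference edge at either end increases the defect by at most twice its projected length, so this bound holds for every arc.

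The excess in the lemma is at most the defect of the arc from $b$ to $c$. Each reference edge of that arc has an endpoint strictly between $b$ and $c$, and these edges are disjoint. This proves the first claim. For the second, replace all induced edges of the polygon by its reference edges. ∎

*Proof of Lemma 4.2.* Normalise the vectors and put $Q=n\tau^{-k}$. Parallel pairs contribute probability $\lesssim Q\kappa^k$, by Lemma A.1(a).

Fix $u$ and use the notation of Lemma A.1. For $v$ not parallel to $u$, let $h_v=v^\perp/|v^\perp|$ and $g_v=G'h_v$. Let $s_v$ be the sine of the angle between $g_v$ and $\theta$.

Suppose that a unit vector $\xi=\alpha u+\alpha'h_v$ has $|G\xi|\le\varepsilon:=\kappa/\tau$. The component orthogonal to $\theta$ gives $|\alpha'||g_v|s_v\le\varepsilon$. Also $|\alpha|r\le\varepsilon+|\alpha'||g_v|$, so $|\alpha|rs_v\le2\varepsilon$. Hence
$$\min(r,|g_v|)\,s_v\le3\varepsilon.\tag{2}$$
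Given $r$ and $G'$, uniformity of $\theta$ shows that (2) has probability $\lesssim(\varepsilon/\min(r,|g_v|))^{k-1}$. By Lemma A.1(a) and a dyadic decomposition,
$$\mathbb E\big[r^{1-k}\mathbf 1_{r\le1/\tau}\big]\lesssim1/\tau,\tag{3}$$
and the same holds for $|g_v|$. We need only consider $r\le1/\tau$.

*Pairs with $|g_v|\le1/\tau$.* By (3) and independence, each pair contributes $\lesssim\varepsilon^{k-1}\tau^{-1-k}$. The total is $\lesssim Q^2\kappa^{k-1}$.

*Pairs with $|g_v|>1/\tau$.* The minimum in (2) is now $r$. If $\tau\ge2$, set
$$\mathcal N_u=\{v\in\mathcal U:|G'v^\perp|\le3/\tau\},\qquad N=\#\{v\in\mathcal U:T(v)\ge\tau/4\}.$$
If $\tau<2$, set $\mathcal N_u=\mathcal U$ and $N=n$. In both cases, $\mathbb EN\lesssim Q$ and $\mathcal N_u$ depends only on $G'$.

When $r\le1/\tau$, the set $\mathcal N_u$ contains every $v$ with $T(v)\ge\tau$, and $\#\mathcal N_u\le N$. This is trivial for $\tau<2$. For $\tau\ge2$, we have $\rho\le1/2$, so $T(v)\ge\tau$ implies
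$$|G'v^\perp|\le\tfrac2{\sqrt3}|Gv^\perp|\le\tfrac2{\sqrt3}\cdot\tfrac2\tau\le\tfrac3\tau.$$
Conversely, (1) gives $|Gv|\le4/\tau$ for $v\in\mathcal N_u$.

Now split according to whether $N>D$. Markov's inequality, a union bound over $u$ and $v\in\mathcal N_u$, and (3) bound the contribution of these pairs by a constant times
$$\frac QD+\sum_u D\,\mathbb E\big[(\varepsilon/r)^{k-1}\mathbf 1_{r\le1/\tau}\big]\lesssim\frac QD+QD\kappa^{k-1}.$$
Take $D=\kappa^{-(k-1)/2}$ and write $t=Q\kappa^{(k-1)/2}$. We have shown that $\mathbb P(F)\lesssim t+t^2$. Since $\mathbb P(F)\le1$, it follows that $\mathbb P(F)\lesssim t$. ∎

## B Upper bounds for general $p$

Write $1/p'=1-1/p$. We bound the expectation of $\sum_e|e|^p$ over induced edges, viewed as vectors.

**The bound $M^{2/k}$ for $p<k$.** Let $T_{\max}=\max_{i,j}T(x_i-y_j)$. By optimality, $\sum_e|e|^p\le T_{\max}^p\sum_i|Gw_i|^p$. Lemma A.1 gives
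$$\mathbb E\big[|Gw_i|^p\mathbf 1_{T_{\max}\ge\tau}\big]\lesssim|w_i|^p\min(1,M^2\tau^{-k}).$$
Integrating against $p\tau^{p-1}\,d\tau$ proves the bound.

**The bound $M^{2/k}$ for $p=k$.** Fix $e=x_i-y_j$ with $|e|>2W$, and apply Lemma A.1 to $u=e/|e|$. If $e$ is induced, then optimality and (1) give
$$r|e|\le\Big(\sum_l|Gw_l|^k\Big)^{1/k}\le rW+S',\qquad S'=\Big(\sum_l|G'w_l^\perp|^k\Big)^{1/k}.$$
Thus $r\le2S'/|e|$. By independence, this has probability $\lesssim W^k/|e|^k$. Each of the $M^2$ pairs, including those with $|e|\le2W$, therefore contributes $\lesssim W^k$ in expectation.

**The bound for $1\le p<p_k$.** Put $B=M^{1/p'}$. Fix a polygon, and let $S^p$ be the sum of $|Gw_i|^p$ over its reference edges. Its induced edges satisfy $\sum|Ge|^p\le S^p$. By Hölder's inequality, its projected length is at most $2BS$, so its projected diameter is at most $BS$.

Fix a vertex $z$ of the polygon and parameters $\tau,\lambda>0$. We divide its induced edges into three classes.

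1. Edges with $T(e)\le\tau$ contribute at most $\tau^pS^p$ in total.
2. Other edges with $|e|\le\lambda S$ contribute at most $\lambda^pS^p$ each.
3. Each remaining edge has an endpoint $v$ with $\lambda S<|e|\le2|v-z|\le2BS\,T(v-z)$.

Induced edges are disjoint, so the polygon contributes at most $S^pH(z)$, where
$$H(z)=\tau^p+\lambda^p\,\#\{(i,j):T(x_i-y_j)>\tau\}+\sum_v\big(2BT(v-z)\big)^p\,\mathbf 1_{2BT(v-z)>\lambda}$$
and $v$ ranges over all atoms. Choosing $z$ to minimise $H$ on each polygon gives $\sum_e|e|^p\le\sum_i|Gw_i|^pH(x_i)$. Since $p<k$, Lemma A.1(c) yields
$$\mathbb E\sum_e|e|^p\lesssim W^p\big(\tau^p+\lambda^pM^2\tau^{-k}+MB^k\lambda^{p-k}\big).$$
Take $L=M^{1-p/p_k}$, $\tau^k=M^2/L$ and $\lambda^p=\tau^p/L$. All three terms then equal $\tau^p$. Hence $\Delta_{p,k}(M)\lesssim M^{(1+p/p_k)/k}$, which equals $M^{2/k-1/k^2}$ at $p=1$. ∎

## C The upper bound for $p=1$ and $k\ge6$

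Set $A=20k$. For an atom $z$, let $\mathcal U_z$ list the nonzero differences $v-z$ over all atoms $v$. For $\beta\in\{1,\frac12,\frac14,\dots\}$, define
$$F_z(\tau,\beta)=F\big(\mathcal U_z,\ \tau\beta^{1/A}/8,\ \sqrt\beta\big).$$
Since $(k-1)/4-k/A\ge6/5$, Lemma 4.2 gives
$$\mathbb P(F_z(\tau,\beta))\lesssim M\tau^{-k}\beta^{6/5}.\tag{4}$$

### C.1 Charging a bent arc

**Lemma C.1.** *Suppose an arc contains an ordered triple of excess at least $R>0$, and its projected length and mass are both at most $R/\tau$. Then, with $z$ ranging over the arc,*
$$R\lesssim\tau\sum_zm(z)\sum_\beta\beta^{-1}\mathbf 1_{F_z(\tau,\beta)}.$$

*Proof.* Put $a=R/\tau$ and $R_j=2^{-j}R$. We use two consequences of the triangle inequality: excess is 2-Lipschitz in each argument, and
$$\mathrm{ex}(b,q,c)\le2\min(|b-q|,|q-c|).\tag{5}$$

*Selecting a triple.* At stage $j\ge0$ we have an ordered triple $(b,q,c)$ of excess at least $R_j$, such that the mass $m_j$ strictly between $b$ and $c$ is at most $2^{-Aj}a$. The given triple serves for $j=0$.

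Call a vertex between $b$ and $c$ *good* if its distance from each of them exceeds $R_j/8$. By (5), $q$ is good. Stop if the good vertices have total mass greater than $2^{-A}m_j$.

Otherwise, let $b_1,c_1$ be the vertices flanking the maximal run of good vertices containing $q$. Each is within $R_j/8$ of $b$ or $c$. Any triple with middle vertex $q$ and both ends in $\{b,c\}$ has excess at least $R_j$, using (5) when the ends coincide. Hence $\mathrm{ex}(b_1,q,c_1)\ge R_j/2$. The mass between $b_1$ and $c_1$ is at most $2^{-A}m_j$, so this triple serves for stage $j+1$.

The process stops, because every mass is at least $W/M>0$. At the final stage, choose a power of two $\beta$ with $\beta a/2<m_j\le\beta a$. Then $\beta\le2^{-Aj}$, so $R_j\ge\beta^{1/A}R$. The good vertices have mass $\gtrsim\beta R/\tau$. It therefore suffices to show that $F_z(\tau,\beta)$ holds for every good $z$.

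*Verifying the event.* We first find an ordered triple containing $z$, with excess at least $R_j/2$, whose other vertices are at distance at least $R_j/8$ from $z$. If $z=q$, take $(b,q,c)$. If $z$ comes after $q$, then
$$\mathrm{ex}(b,q,z)+\mathrm{ex}(b,z,c)\ge\mathrm{ex}(b,q,c).$$
Take whichever triple on the left has the larger excess. If it is the first, then (5) gives $|q-z|\ge R_j/4$. The case where $z$ precedes $q$ is symmetric.

Call this triple $(z_1,z_2,z_3)$. The two differences $u,v$ between $z$ and its other vertices have contraction at least $R_j/(8a)\ge\tau\beta^{1/A}/8$.

Let $\ell_1=|G(z_1-z_2)|$, $\ell_3=|G(z_3-z_2)|$, $S=\ell_1+\ell_3\le a$ and $D=|G(z_1-z_3)|$. Lemma 4.1 gives $S-D\le2\beta a$. The vector
$$\xi=z_2-(\ell_3z_1+\ell_1z_3)/S$$
lies in $\operatorname{span}(u,v)$. By the formula for the length of an angle bisector,
$$|G\xi|^2=\ell_1\ell_3(1-D^2/S^2)\le S(S-D)/2\le\beta a^2.$$
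Excess vanishes when the middle point lies on the segment between the ends, so the Lipschitz bound gives $|\xi|\ge R_j/4$. Thus $T(\xi)\ge\tau\beta^{1/A}/(4\sqrt\beta)$, as required. ∎

### C.2 Summing over scales

For $\nu\in\{1,2,4,\dots\}$, put $\tau_\nu=(M\nu^{-1/12})^{1/k}$. Let $E_{z,\nu}$ be the event that at least $\nu$ members of $\mathcal U_z$ have contraction at least $\tau_\nu/4$. Define
$$H_\nu(z)=\mathbf 1_{E_{z,\nu}}\sum_\beta\beta^{-1}\mathbf 1_{F_z(\tau_\nu,\beta)}.$$
Markov's inequality gives $\mathbb P(E_{z,\nu})\lesssim\nu^{-11/12}$. Taking a weighted geometric mean with (4), we obtain
$$\mathbb P\big(E_{z,\nu}\cap F_z(\tau_\nu,\beta)\big)\lesssim(\nu^{-11/12})^{1/12}(\nu^{1/12}\beta^{6/5})^{11/12}=\beta^{11/10}.$$
For $z\in\{x_i,y_i\}$, Lemma A.1(a) gives $\|m(z)\|_{L^{22}}\lesssim|w_i|+W/M$. Hölder's inequality therefore yields, uniformly in $\nu$,
$$\mathbb E\sum_zm(z)\big(1+H_\nu(z)\big)\lesssim W\Big(1+\sum_\beta\beta^{-1}\beta^{21/20}\Big)\lesssim W.\tag{6}$$

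Consider a polygon with vertices $v_j$, indexed modulo $K$. For each power of two $n$, put
$$\Lambda_n=\frac1n\sum_j|v_{j+n}-v_j|.$$
Then $\Lambda_1$ is the length of the polygon, and
$$\Lambda_n-\Lambda_{2n}=\frac1{2n}\sum_j\mathrm{ex}(v_j,v_{j+n},v_{j+2n}).\tag{7}$$
We telescope (7) up to the least power of two $n_*$ with $3n_*>K$.

*The final term.* Put $T_z=\max_{u\in\mathcal U_z}T(u)$. By Lemma 4.1, the diameter of the polygon is at most $2T_z$ times its mass, for each of its vertices $z$. Also, $\Lambda_{n_*}$ is at most three times the diameter. Choosing $z$ to minimise $T_z$ gives $\Lambda_{n_*}\le6\sum_zm(z)T_z$, with the sum taken over the polygon.

Since $\mathbb P(T_z\ge\tau)\lesssim M\tau^{-k}$ and $k>2$, we have $\|T_z\|_{L^2}\lesssim M^{1/k}$. By Cauchy–Schwarz, the final terms of all polygons have total expectation $\lesssim M^{1/k}W$.

*The terms with $3n\le K$.* Cover the indices by $\lceil K/n\rceil$ consecutive blocks of size $n$. The $n$ triples in (7) belonging to one block are disjoint and lie in an arc $I$ of $3n$ vertices. Each vertex lies in at most six such arcs.

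Let $a_I$ be the projected length of $I$ plus its mass. List the excesses of the block as $X_1\ge\dots\ge X_n$. We claim that for every power of two $\nu\le n$,
$$X_\nu\lesssim\tau_\nu\Big(a_I+\sum_{z\in I}m(z)H_\nu(z)\Big).\tag{8}$$
We may assume that $X_\nu\ge\tau_\nu a_I$. Fix $z\in I$. By (5), each of the first $\nu$ triples has diameter at least $X_\nu/2$, and so has a vertex at distance at least $X_\nu/4$ from $z$. These $\nu$ vertices are distinct and lie within projected distance $a_I$ of $z$. Hence $E_{z,\nu}$ holds for every $z\in I$, and Lemma C.1 with $R=X_\nu$ proves (8).

By monotonicity, $\sum_jX_j\le\sum_{\nu\le n}\nu X_\nu$, with $\nu$ ranging over powers of two. By Lemma 4.1, $\sum_Ia_I$ is at most a constant times the mass of the polygon. Combining (6), (7) and (8), the expected sum of $\Lambda_n-\Lambda_{2n}$ over all polygons with $K\ge3n$ is
$$\lesssim\frac Wn\sum_{\nu\le n}\nu\tau_\nu\lesssim M^{1/k}W\,n^{-1/(12k)}.$$
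This is summable over powers of two $n$. The expected total length of the polygons, and hence of the induced edges, is therefore $\lesssim M^{1/k}W$. ∎

## D Lower bounds

Take $d=k+1$. The kernel of $V$ is almost surely spanned by a vector $(s,1)$, where $s\in\mathbb R^k$ has density proportional to $(1+|s|^2)^{-(k+1)/2}$. Call $x-hs$ the *shadow* of $(x,h)$. Then $|V(x,h)|=\|x-hs\|_s$, where
$$\|x\|_s^2=|x|^2-\frac{\langle x,s\rangle^2}{1+|s|^2},\qquad \frac{|x|}{\sqrt{1+|s|^2}}\le\|x\|_s\le|x|.\tag{9}$$
All atoms will lie in a *bottom layer* $h=0$ or a *top layer* $h=R$.

Let $\gamma>0$ be a sufficiently small constant, depending on $k$ and $p$, with $1/\gamma$ an integer. For fixed $t\in\mathbb R^k$ and all large $R$, the event
$$\mathcal A_t=\{|s|\le\gamma,\ \operatorname{dist}(Rs,\,t+\mathbb Z^k)\le\gamma\}$$
has probability $\gtrsim1$. Constants in $O(\cdot)$ below do not depend on $\gamma$. Since $\Delta_{p,k}\ge1$, we may assume that $M$ is large when proving finite lower bounds.

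### D.1 The bound $M^{1/k}$ for $p=1$

Let $R=n=\lfloor(M/2)^{1/k}\rfloor$. For each $q\in[n]^k$, put an $x$-atom at $q$ and a $y$-atom at $q+e_1/2$ in the bottom layer. Do the same in the top layer with the roles of $x$ and $y$ exchanged. Fill the remaining $o(M)$ places by repeating a bottom pair. Then $W\le M/2$.

On $\mathcal A_0$, the shadow of the top layer is shifted by a vector of length at most $\gamma n$, lying within $\gamma$ of $\mathbb Z^k$. All but $O(\gamma M)$ pairs can therefore be matched across the layers by edges of projected length at most $\gamma$. Matching the other pairs internally shows that the projected optimum is $O(\gamma M)$.

Every edge within a layer has projected length at least $1/4$. Hence at least $M/2$ induced edges cross between the layers, and $\Delta_{1,k}(M)\gtrsim R$. ∎

### D.2 The bounds for $p>1$

Let the clouds share $M-1$ atoms, and call the remaining two the *source* and the *sink*. A matching then consists of a path from source to sink through shared atoms, together with cycles. In an optimal matching, the path minimises the sum of the $p$th powers of its step lengths.

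**The case $p>k$.** Put the source at $(0,0)$, the sink at $(e_1,0)$, and all shared atoms at $(e_1/2,R)$. With probability $\gtrsim R^{-k}$ we have $|Rs|\le\gamma$. Since $2^{1-p}<1$, the projected shortest path then visits the top layer. Thus $\Delta_{p,k}^p\gtrsim R^{p-k}$, which is unbounded as $R\to\infty$.

Now let $1<p\le k$. For a large integer $J$, set
$$Z=\sum_{j=0}^J2^{j(1/k-1/p')},\quad L=\big\lceil Z^{p'/(k-1)}\big\rceil,\quad M_0=2^JL^k,\quad R=(M_0^2/L)^{1/k}.$$

**Step 1: two separated networks.** We recursively build a box in $\mathbb R^k$ containing connected sets $\mathcal S$ and $\mathcal T$, which contain its lowest and highest corners respectively. Start with the *cell* $[0,1]^k$, and let $\mathcal S$ and $\mathcal T$ be its faces with first coordinate $0$ and $1$.

At stage $j=1,\dots,J$, choose the axis $i\equiv j\pmod k$. Place two copies of the current structure side by side along this axis, with a gap of $1$, and enlarge their bounding box by $1$ on every side. Add three *wires* to $\mathcal S$: the edge of the new box in direction $e_i$ through its lowest corner, and the perpendiculars to this edge from the lowest corners of the two copies. Add three wires to $\mathcal T$ in the same way, using the highest corners.

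The bound $\operatorname{dist}(\mathcal S,\mathcal T)\ge1$ is preserved, for the following reasons.

- The two copies are at distance $1$, and the new box edges are at distance at least $1$ from both.
- A perpendicular is at distance at least $1$ from the copy to which it is not attached. For any point of the attached copy, the nearest point of the perpendicular is the attaching corner.
- The new wires of $\mathcal S$ and $\mathcal T$ differ by at least $1$ in any coordinate other than $i$.

The box at stage $j$ has diameter $\lesssim2^{j/k}$.

**Step 2: the bottom layer.** Dilate the final structure by $L$. Put the source and sink at its lowest and highest corners. The shared atoms of the bottom layer are:

- all integer points in the $2^J$ cells;
- a grid of spacing $\gamma$ on the two distinguished faces of each cell;
- points along the wires of stage $j$, including all junctions, with spacing at most $\gamma2^{-j/p}Z^{-1/(p-1)}$.

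The number of wire points needed is
$$\lesssim\sum_j2^{J-j}L\,2^{j/k+j/p}Z^{1/(p-1)}\le2^JLZ^{p'}\le M_0.$$
The whole layer therefore has $\lesssim M_0$ points.

Travel along a segment of length $\ell$ in steps of at most $\delta$ costs at most $\ell\delta^{p-1}$. So the source can reach any integer point of an $\mathcal S$-face at cost
$$O\Big(\gamma^{p-1}L\Big[1+Z^{-1}\sum_j2^{j/k-j/p'}\Big]\Big)=O(\gamma^{p-1}L).$$
The same holds for the sink and the $\mathcal T$-faces. Crossing a cell in $L$ unit steps shows that $W^p\le2L$.

We also record a separation property: *two distinct bottom points at distance less than $1$ are both in $\mathcal S$ or both in $\mathcal T$.* Indeed, $\operatorname{dist}(\mathcal S,\mathcal T)\ge L$. An integer point of a cell that is not on a distinguished face is at distance at least $1$ from those faces and, by the observations in Step 1, from all wires.

**Step 3: the top layer.** Add $M_0/L$ *rods* of shared atoms $\{c+ie_1:i\in\mathbb Z,\ |i|\le L\}$ at height $R$. Choose their centres $c$ independently and uniformly in $\mathbb Z^k\cap[-CR,CR]^k$, for a large constant $C$. The total number of atoms is still $\lesssim M_0$. Since $M_0$ grows by a bounded factor when $J$ increases by one, we may choose $J$ with $M_0\asymp M$ and repeat shared atoms to reach exactly $M$.

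On $\mathcal A_{e_1/2}$, take $q\in\mathbb Z^k$ with $|Rs-q-e_1/2|\le\gamma$. Call a rod *aligned* if $c-q$ lies in a cell. The cells contain at least $M_0$ integer points, and the final box has diameter $\lesssim M_0^{1/k}\le R$. Each rod is therefore aligned with probability $\gtrsim M_0/R^k=L/M_0$, and some rod is aligned with probability $\gtrsim1$. By averaging, we can fix the rods so that, with probability $\gtrsim1$ over $V$, the event $\mathcal A_{e_1/2}$ holds and some rod is aligned.

**Step 4: forcing a zigzag.** The shadow of an aligned rod has a point within $\gamma$ of each of the $L$ midpoints of a lattice line crossing a cell. Alternating between the line and the rod gives a path from source to sink of projected cost at most
$$2L(\tfrac12+\gamma)^p+O(\gamma^{p-1}L).$$
By (9), the shadow of any projected shortest path thus has Euclidean cost at most $(1-\epsilon)L$, for some $\epsilon=\epsilon(p)>0$.

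The function $f=\min(\operatorname{dist}(\cdot,\mathcal S),L)$ is 1-Lipschitz and rises from $0$ to $L$ along this shadow. A step within one layer changes $f$ by at most its cost. This is clear for steps of length at least $1$. A shorter nonzero step must lie in the bottom layer, where it leaves $f$ unchanged by the separation property.

The steps between layers therefore have total shadow length at least $\epsilon L$, and total shadow cost at most $L$. By Hölder's inequality, there are at least $\epsilon^{p'}L$ of them. Each has length at least $R$ in $\mathbb R^{k+1}$. Since $W^p\le2L$, we obtain
$$\Delta_{p,k}(M)\gtrsim R\asymp(M^2/L)^{1/k}.$$

It remains to evaluate $L$.

- If $p>p_k$, then $Z\asymp1$ and $L\asymp1$.
- If $p=p_k$, then $Z=J+1$ and $L\asymp(\log M)^{k/(k-1)}$.
- If $p<p_k$, then $L^{k-1}\asymp2^{J(p'/k-1)}$. Together with $M\asymp2^JL^k$, this gives $L\asymp M^{1-p/p_k}$.

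With Sections B, C and D.1, this completes the proofs of Theorems 3.2 and 3.3. ∎

### D.3 Proof of Proposition 3.4

Let $k=2$ and $p=1$. Choose an integer $L\asymp\sqrt M$, small enough for the atoms below to fit, and put
$$b=1/L,\qquad\delta=\gamma L^{-1/2},\qquad R=L^{5/4},\qquad\Gamma=\mathbb Z\times\delta\mathbb Z.$$
A *dipole* at a site $q\in\Gamma$ consists of a $y$-atom at $q$ and an $x$-atom at $q+be_1$.

The bottom layer contains the pair $x_0=(0,0)$, $y_0=(12L,0)$, and dipoles at all sites of the rectangle $[L,11L]\times[0,L\delta]$. The top layer contains dipoles on the union of $L$ rods $\{c+ie_1:i\in\mathbb Z,\ |i|\le10L\}$, with independent uniform centres in $\Gamma\cap[-2R,2R]^2$. Add dipoles at unused bottom sites to reach $M$ pairs. Then $W\le12L+Mb\lesssim L$.

On $\mathcal A_{e_1/2}$, choose $q\in\Gamma$ so that the coordinates of $Rs-q-e_1/2$ are at most $\gamma$ and $\delta$ in absolute value, respectively. A given rod has $c-q$ in the rectangle with probability $\gtrsim L^2\delta/R^2\gtrsim1/L$. As before, fix the rods so that, with probability $\gtrsim1$ over $V$, the event $\mathcal A_{e_1/2}$ holds and some rod has this property. We work on that event.

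**Reduction to one path.** Let $\lambda=\|e_1\|_s\in[0.99,1]$, and let $\phi(\xi)=\langle\xi,e_1\rangle_s/\lambda$. Define the *slack* of a vector as $\psi(\xi)=\|\xi\|_s-\phi(\xi)$. It is nonnegative and subadditive. Since $\phi(e_2)=O(\gamma^2)$ and $\|\xi\|_s^2-\phi(\xi)^2\le\xi_2^2$,
$$\psi(\xi)\ge|\xi|/2\ \text{ if }\xi_1\le0,\qquad\psi(\xi)\le2\xi_2^2/\xi_1\ \text{ if }\xi_1>|\xi_2|.\tag{10}$$

Orient the shadows of edges from $x$ to $y$. The projected cost of a matching equals its total slack plus a constant. A cycle through $K$ dipoles that avoids the pair $x_0,y_0$ has edge vectors summing to $-Kbe_1$. Its slack is therefore at least $2\lambda bK$, the value obtained by matching each of those dipoles internally. It follows that, in an optimal matching, the path from $x_0$ to $y_0$ maximises the *gain*
$$2\lambda bK-\Psi,$$
where $K$ is the number of dipoles on the path and $\Psi$ is its total slack.

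**Counting crossings.** Consider the path that alternates between a row of the rectangle and the rod aligned with it. It has $K=20L+1$. By (10), its first and last edges have slack $O(L\delta^2)$, and its other edges have slack $O(\delta^2)$ each. Its gain is thus at least $40\lambda-O(\gamma^2)>32\lambda$.

An optimal path therefore has $K>16L$ and $\Psi\le2bK$. Its projected length is
$$\lambda(12L-bK)+\Psi\le12L+2bK.$$
Consider its edges between dipoles in the same layer. Those advancing by at least one column have projected length at least $0.9$, so there are at most $(12L+2bK)/0.9$ of them. All others have slack at least $\delta/2$ by (10), so there are at most $4bK/\delta$ of them.

Both $b$ and $b/\delta$ tend to zero. Of the $K-1$ edges between dipoles, at least $(1-o(1))K-14L\ge L$ must therefore cross between the layers, once $L$ is large. The lifted cost is at least $LR$, and hence $\Delta_{1,2}(M)\gtrsim R\asymp M^{5/8}$. ∎
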